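# Adaptive Set-Point Control with Slow Poles: Exponentially Large Transients under a Linear-like Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shahab recently proved that an adaptive pole-placement set-point controller obeys a linear-like bound with some finite constant $\gamma$. We study the least such $\gamma$ when $m$ closed-loop poles are placed at $1-\delta$, the others are at the origin, and $\delta\to0$. For a known plant it is polynomial in $1/\delta$. We prove that $\ln\gamma\ge c\delta^{-m}$ for $m\ge2$ and every admissible uncertainty set with nonempty interior, however small. For decay rates in $[1-\delta/2,1)$ we prove $\ln\gamma\le C\delta^{-(2m-1)}$, and for each $m\ge1$ we give a fixed uncertainty set that attains this order. For a family of plants depending on $\delta$, with only the input gain unknown, the same order is attained by the noise-free step response from rest. In a first-order example with a double pole at $0.95$, the unit step response exceeds $10^{103}$ before it converges.

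## I. Introduction

The classical guarantees of adaptive control are boundedness and asymptotic tracking [2]. They say little about the size of the transient. Miller and Shahab showed that the ideal projection algorithm, with estimates kept in a compact convex set, gives exponential stability and a convolution bound on the noise [3], [4]. Set-point tracking with a deadbeat design is covered by [5]. The classical estimator, which has a constant $\mu>0$ in its denominator, is treated in [6] for model reference control. Shahab [1] combined the classical estimator with set-point tracking and allowed any stable closed-loop polynomial $\mathbf A^*$. The proof uses a lemma of Kreisselmeier [7] and does not follow the dependence of the constant on $\mathbf A^*$.

Upper bounds on the transients or gains of other adaptive schemes appear in [8]–[10]. Several negative results are also known. Disturbances can cause bursting [11], [12], and continuous-time schemes can fail to be exponentially stable in the large [13]. Every controller has a large transient when the dimension [14] or the uncertainty [15] is large. The closest example to ours is [3, Remark 2], where the classical estimator stalls while the signals are small compared with $\sqrt\mu$. The stalling studied here persists at large amplitudes, without noise, for fixed order and fixed uncertainty.

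Our objective is to determine how far the constant in [1] can be improved. We first bound its logarithm in terms of a weighted squared $H_2$ norm of $1/\mathbf A^*$. We then place $m$ poles at $1-\delta$ and the rest at zero. For $m\ge2$, we show that the constant is exponentially large for every admissible uncertainty set with interior. We also construct sets on which the order of the upper bound is attained. To our knowledge, these are the first matching upper and lower bounds on how this constant depends on the designed poles. They concern the controller of [1], not all adaptive controllers.

The cause is the auxiliary plant used for estimation. Its regressor contains the tracking error itself, but only differences of signals carry information about the parameters. On a slowly growing trajectory the normalization is therefore large compared with the information, and the estimate hardly moves. The poor conditioning of shift-operator models for slow signals is well known [17]; we quantify its effect in closed loop.

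**Notation.** We write $q=z^{-1}$ for the unit delay and set $\Delta:=1-q$. The norm $\|\cdot\|$ is the Euclidean or induced norm, and $\mathsf e_i$ is the $i$th unit vector. The Euclidean projection onto a closed convex set $\Omega$ is $\mathrm{Proj}_\Omega$. Positive constants $c,C$ may change from line to line; they never depend on $\delta$, $\mu$ or time.

## II. The Setup

We use the setting of [1], with initial time $0$. The plant is

$$y(t+1)=\sum_{j=1}^n a_jy(t-j+1)+\sum_{j=1}^n b_ju(t-j+1)+w(t).\tag{1}$$

Equivalently, $\mathbf Ay=\mathbf Bu+qw$, where $\mathbf A=1-\sum a_jq^j$ and $\mathbf B=\sum b_jq^j$. We call $\theta=(a_1,\dots,a_n,b_1,\dots,b_n)$ *admissible* if $z^n\mathbf A(z^{-1})$ and $z^n\mathbf B(z^{-1})$ are coprime and $\mathbf B(1)\ne0$. The unknown $\theta$ lies in a known set $\mathcal S\subset\mathbb R^{2n}$.

**Assumption 1.** $\mathcal S$ is a compact convex set of admissible parameters.

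The plant state is

$$\phi(t):=(y(t),\dots,y(t-n),u(t),\dots,u(t-n)),\qquad \phi_0:=\phi(0).$$

The value $w(-1)$ is the one that $\phi_0$ determines through (1).

Given a set-point $r$, put $\bar y:=y-r$, $\bar u:=\Delta u$, $\bar w:=\Delta w$ and $\bar{\mathbf A}:=\Delta\mathbf A=1-\sum_{j=1}^{n+1}\bar a_jq^j$. Differencing (1) gives the auxiliary plant

$$\bar y(t+1)=\psi(t)^\top\theta^*+\bar w(t),\tag{2}$$

where

$$\psi(t):=(\bar y(t),\dots,\bar y(t-n),\bar u(t),\dots,\bar u(t-n+1)),\qquad \theta^*:=(\bar a_1,\dots,\bar a_{n+1},b_1,\dots,b_n).$$

Both vectors have length $N:=2n+1$. Let $\bar{\mathcal S}$ be the image of $\mathcal S$ under the affine map $\theta\mapsto\theta^*$, and let $\bar s$ be its diameter.

## III. The Adaptive Controller

### A. Parameter estimation

The prediction error is $e(t+1):=\bar y(t+1)-\psi(t)^\top\hat\theta(t)$. With $\mu>0$ and $\hat\theta(0)=\theta_0\in\bar{\mathcal S}$, the estimator is

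$$\hat\theta(t+1)=\mathrm{Proj}_{\bar{\mathcal S}}\left\{\hat\theta(t)+\frac{\psi(t)\,e(t+1)}{\mu+\|\psi(t)\|^2}\right\}.\tag{3}$$

We use the following known property.

**Proposition 1** ([6]; see [1, Proposition 1(ii)])**.** *Suppose that $\|\psi(j)\|^2\ge\mu$ for $\tau\le j<t$, and put $\epsilon(j):=|e(j+1)|/\|\psi(j)\|$. Then $\|\hat\theta(j+1)-\hat\theta(j)\|\le\epsilon(j)$ for these $j$, and*

$$\sum_{j=\tau}^{t-1}\epsilon(j)^2\le4\bar s^2+8\sum_{j=\tau}^{t-1}\frac{\bar w(j)^2}{\|\psi(j)\|^2}.$$

### B. Control law

Choose $\mathbf A^*=\sum_{i=0}^Na_i^*q^i$ with $a_0^*=1$. Let $\underline\lambda$ be the largest modulus of a root of $z^N\mathbf A^*(z^{-1})$; we require $\underline\lambda<1$. Each $\vartheta\in\bar{\mathcal S}$ defines polynomials $\bar{\mathbf A}_\vartheta$ and $\mathbf B_\vartheta$. By admissibility, the equation

$$\bar{\mathbf A}_\vartheta\mathbf L_\vartheta+\mathbf B_\vartheta\mathbf P_\vartheta=\mathbf A^*\tag{4}$$

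has exactly one solution of the form $\mathbf L_\vartheta=1+\sum_{j=1}^nl_jq^j$, $\mathbf P_\vartheta=\sum_{j=1}^{n+1}p_jq^j$. With $K_\vartheta:=-[p_1\ \cdots\ p_{n+1}\ \ l_1\ \cdots\ l_n]$, the control law is

$$u(t+1)=u(t)+K_{\hat\theta(t)}\psi(t).\tag{5}$$

## IV. Preliminary Analysis

Let $\mathcal A_\vartheta$ be the $N\times N$ matrix whose first row is $\vartheta^\top$, whose row $n+2$ is $K_\vartheta$, and whose $i$th row is $\mathsf e_{i-1}^\top$ otherwise. Let $\mathcal F_\vartheta$ be the same matrix with first row $\theta^{*\top}$. Then

$$\psi(t+1)=\mathcal A_{\hat\theta(t)}\psi(t)+\mathsf e_1e(t+1)=\mathcal F_{\hat\theta(t)}\psi(t)+\mathsf e_1\bar w(t),\tag{6}$$

and

$$\det(zI-\mathcal A_\vartheta)=z^N\mathbf A^*(z^{-1}),\qquad \det(zI-\mathcal F_\vartheta)=z^N(\bar{\mathbf A}\mathbf L_\vartheta+\mathbf B\mathbf P_\vartheta)(z^{-1}).\tag{7}$$

To pass from $\psi$ to $\phi$, write $\mathbf B=\mathbf B(1)+\Delta\mathbf B_1$ with $\deg\mathbf B_1<n$. Then (1) reads $\mathbf B(1)u=\mathbf Ay-qw-\mathbf B_1\bar u$, so

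$$\|\phi(t)\|\le C\big(\|\psi(t)\|+|r|+|w(t-1)|\big).\tag{8}$$

For $r=0$, the same identity shows that every $\psi(0)$ arises from some $\phi_0$ with $w(-1)=0$ and $\|\phi_0\|\le C\|\psi(0)\|$.

Next we bound the speed of the estimator. Let $\Pi$ be the orthogonal projection onto the span of $\bar{\mathcal S}-\bar{\mathcal S}$. Replacing $\psi(t)$ by $\Pi\psi(t)$ in the numerator of (3) does not change the projected point. If $\bar w=0$, then also $e(t+1)=(\theta^*-\hat\theta(t))^\top\Pi\psi(t)$. Since projection is nonexpansive,

$$\|\hat\theta(t+1)-\hat\theta(t)\|\le\frac{\bar s\,\|\Pi\psi(t)\|^2}{\mu+\|\psi(t)\|^2}\qquad\text{when }\bar w=0.\tag{9}$$

Every point of $\bar{\mathcal S}$ satisfies $\sum\bar a_j=1$. Hence $\Pi\mathbf v=0$, where $\mathbf v$ consists of $n+1$ ones followed by $n$ zeros. The estimator thus stalls whenever $\psi(t)$ is nearly parallel to $\mathbf v$.

The next result produces a trajectory that follows a slowly growing mode of $\mathcal F_\vartheta$, even in the presence of faster growing modes.

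**Proposition 2.** *Let $\bar w=0$ and $\mathcal N:=\{\vartheta\in\bar{\mathcal S}:\|\vartheta-\theta_0\|\le R\}$. Let $Q_\vartheta$ be a real invertible matrix, continuous in $\vartheta\in\mathcal N$, such that*

$$Q_\vartheta^{-1}\mathcal F_\vartheta Q_\vartheta=\Lambda_\vartheta=\mathrm{diag}(\zeta,\Lambda_s,\Lambda_u).$$

*The blocks have fixed sizes, $\zeta$ is scalar, and empty blocks are allowed. Let $M>0$ and $\alpha,\beta,g,\eta\in(0,1)$, and define the cone*

$$\mathcal C:=\{\chi\,(1,x_s,x_u):\chi>0,\ \|x_s\|\le\alpha,\ \|x_u\|\le\alpha\}.$$

*Suppose that for all $\vartheta,\vartheta'\in\mathcal N$:*

*(a) $\zeta\ge1+\eta$, $\|\Lambda_s\|\le(1-g)\zeta$ and $\|\Lambda_u^{-1}\|\le(1-g)/\zeta$;*

*(b) $\|Q_{\vartheta'}^{-1}\mathcal F_\vartheta Q_\vartheta-\Lambda_\vartheta\|\le M\|\vartheta'-\vartheta\|$;*

*(c) if $\hat\theta(t)=\vartheta$ and $\psi(t)\in Q_\vartheta\mathcal C$, then $\|\hat\theta(t+1)-\vartheta\|\le\beta$;*

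*(d) $4M\beta\le\min\{\eta,\alpha g\}$.*

*Then for every $\chi_0>0$ there is a closed-loop trajectory with $\hat\theta(0)=\theta_0$ such that $\hat\theta(t)\in\mathcal N$ and $Q_{\hat\theta(t)}^{-1}\psi(t)\in\mathcal C$ for $0\le t\le T:=\lfloor R/\beta\rfloor$. The first coordinate $\chi(t)$ of the latter vector satisfies $\chi(0)=\chi_0$ and $\chi(T)\ge(1+\eta/2)^T\chi_0$.*

*Proof.* See the Appendix. The argument is a standard use of Brouwer's theorem, in the spirit of covering relations [18]. ∎

## V. The Main Results

Under Assumption 1, [1, Theorem 1] states that for each $\lambda\in(\underline\lambda,1)$ there is a $\gamma$ such that

$$\|\phi(t)\|\le\gamma\Big(\lambda^t\|\phi_0\|+|r|+\sqrt\mu+\sum_{j=0}^{t-1}\lambda^{t-1-j}|w(j)|\Big),\qquad t\ge0,\tag{10}$$

for all $\theta\in\mathcal S$, $\theta_0\in\bar{\mathcal S}$, $\phi_0$, $\mu>0$, $r$ and bounded $w$. It also states that $y(t)\to r$ for constant $w$. Let $\gamma^*(\lambda)$ be the least $\gamma$ for which (10) holds. It is nonincreasing in $\lambda$.

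We begin with the upper bound against which our examples will be measured. Write $1/\mathbf A^*=\sum_{k\ge0}h(k)q^k$, and put

$$H(\sigma):=\sum_{k\ge0}h(k)^2\sigma^{-2k}.$$

**Theorem 1.** *For every compact set $\mathcal U\subset\mathbb R^{2n}$ of admissible parameters there is a constant $C$ with the following property. For every compact convex $\mathcal S\subset\mathcal U$, every $\mathbf A^*$, and all $\underline\lambda<\sigma<\lambda<1$ with $\sigma\ge1/2$,*

$$\gamma^*(\lambda)\le\frac{e^{CH(\sigma)}}{\sqrt{\lambda-\sigma}}.$$

*Proof.* See the Appendix. We split time according to the size of the noise, as in [1], [4]. In place of Kreisselmeier's lemma we use the Cayley–Hamilton theorem and a weighted Bellman–Gronwall argument of the kind used in [16]. ∎

From now on we consider the design

$$\mathbf A^*=(1-\rho q)^m,\qquad\rho:=1-\delta,\qquad0<\delta\le\tfrac12,\qquad1\le m\le N.\tag{11}$$

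Here $h(k)\le(k+1)^{m-1}\rho^k$, so $H(1-3\delta/4)\le C\delta^{-(2m-1)}$. Theorem 1 gives

$$\ln\gamma^*(\lambda)\le C\delta^{-(2m-1)},\qquad1-\delta/2\le\lambda<1.\tag{12}$$

For comparison, suppose that $\mathcal S$ is a single point. The loop is then linear and $\|\mathcal A_{\theta^*}^k\|\le C(k+1)^{m-1}\rho^k$, so $\gamma^*(\lambda)\le C\delta^{1-m}$ for the same $\lambda$. The next theorem shows that uncertainty destroys this polynomial bound.

**Theorem 2.** *Apply the controller (3)–(5) with the design (11) in either of the following cases.*

*(i) $\mathcal S$ satisfies Assumption 1 and has nonempty interior in $\mathbb R^{2n}$, and $2\le m\le N$. Put $d:=m$.*

*(ii) $n=m\ge1$, and $\mathcal S$ consists of the plants $\mathbf A=(1-2q)\Delta^{m-1}$, $\mathbf B=bq$ with $b\in[1,2]$. Put $d:=2m-1$.*

*Then there are $\theta\in\mathcal S$, $\theta_0\in\bar{\mathcal S}$ and $c,\delta_0>0$ with the following property. For all $\delta\le\delta_0$ and $\mu>0$ there is a $\phi_0$ such that, with $r=0$ and $w=0$,*

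$$\sup_{t\ge0}|y(t)|\ge(\|\phi_0\|+\sqrt\mu)\exp(c\delta^{-d}).$$

*Consequently $\ln\gamma^*(\lambda)\ge c\delta^{-d}$ for every $\lambda\in(\rho,1)$. In case (ii), $\ln\gamma^*(\lambda)$ has exact order $\delta^{-(2m-1)}$ for $\lambda\in[1-\delta/2,1)$.*

*Proof.* See the Appendix, where Proposition 2 is applied in both cases. ∎

**Remark 1.** The sets in Theorem 2 do not depend on $\delta$, and case (i) includes arbitrarily small balls. In that case we use a mode that grows at a rate of order $\delta^m$, while the estimate moves at a rate $O(\delta^{2m})$. In case (ii) the growth rate is of order $\delta$, and the estimate is just as slow.

The initial conditions in Theorem 2 are specially chosen. Our last result needs no such choice, but its plant depends on $\delta$.

**Theorem 3.** *Let $n\ge1$, $m=n+1$ and $0<\delta\le1/10$. Let $\mathcal S$ consist of the plants*

$$\mathbf A=(1-(1+\delta)q)(1-\rho q)^{n-1},\qquad\mathbf B=bq,\qquad b\in[1,20].$$

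*Apply (3)–(5) with the design (11), true gain $b=1$, initial estimate $\hat b(0)=20$, $\phi_0=0$ and $w=0$. There are $c,\delta_0>0$, depending only on $n$, such that the following hold.*

*(i) For all $\delta\le\delta_0$, $\mu>0$ and $r\ne0$,*

$$\sup_t|y(t)|\ge(|r|+\sqrt\mu)\exp\big(c\delta^{-(2m-1)}\big).$$

*(ii) Let $r=1$, and replace (3) by any estimator that stays in $\bar{\mathcal S}$ and satisfies, for some $G>0$,*

$$\|\hat\theta(t+1)-\hat\theta(t)\|\le\frac{G\,|e(t+1)|}{\sqrt{1+\|\psi(t)\|^2}}.$$

*Then $1+\sup_ty(t)\ge c\exp(c\delta^{-n}/G)$.*

*(iii) For the estimator (3) with $n=r=\mu=1$,*

$$1+\sup_ty(t)\ge\tfrac1{32}(1+\delta/2)^{0.061\,\delta^{-4}}.$$

*Proof.* See the Appendix. ∎

**Remark 2.** For $\delta\in[0,1/10]$ these plants form one compact admissible set. Hence (12) holds with a constant depending only on $n$, and the exponent in (i) is exact. Separate constants for the terms of (10) would not help. Letting $\mu\to0$ or $r\to0$ in (i) shows that the coefficients of $|r|$ and of $\sqrt\mu$ must each be exponentially large.

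**Remark 3.** The proofs of Theorems 2 and 3(i) also work for $\mu=0$, so returning to the ideal projection algorithm does not remove the effect. By Theorem 3(ii), inserting a deadzone or a gain matrix bounded independently of $\delta$ into (3), with $\mu=1$, still leaves an exponentially large transient.

**Remark 4.** The lower bounds use projection onto $\bar{\mathcal S}$ as it is defined in [1] and assumed in its theorem. The simulation in [1] lists a larger box instead. We make no claim about projection onto such an enlargement.

## VI. A Numerical Example

Consider the plant

$$y(t+1)=(1+\delta)y(t)+bu(t),\qquad b\in[1,20],$$

with true gain $b=1$. Take $\mathbf A^*=(1-\rho q)^2$ and $\mu=1$, and apply the set-point $r=1$ with the plant at rest.

If $\hat b(0)=1$, then $y(t)=1-(1+t\delta/\rho)\rho^t$, and there is no overshoot. If $\hat b(0)=20$, the output still converges to $1$ by [1], but Theorem 3(iii) gives the following. The entries are proved lower bounds, not simulation results.

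| Plant pole | Designed double pole | Peak of $y$ exceeds |
|---|---|---|
| $1.10$ | $0.90$ | $10^{11}$ |
| $1.05$ | $0.95$ | $10^{103}$ |
| $1.01$ | $0.99$ | $10^{13000}$ |

These plants are not inherently hard to control. With the deadbeat choice $\mathbf A^*=1$ we have $H=1$, and Theorem 1 bounds the same step response uniformly in $\delta$.

## VII. Summary and Conclusions

The bound of [1] holds for every stable design polynomial, but its constant is very sensitive to that choice. With $m$ poles at $1-\delta$, the rest at zero, and $\lambda\in[1-\delta/2,1)$, the logarithm of the best constant is $O(\delta^{-(2m-1)})$, and some uncertainty sets attain this order. For $m\ge2$ it is at least of order $\delta^{-m}$ on every admissible set with interior.

For a given set with interior, we have not determined the exact order between these two bounds. It would also be useful to know how much can be gained by rescaling the regressor according to the designed poles.

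## References

[1] M. T. Shahab, "Adaptive control with set-point tracking and linear-like closed-loop behavior," arXiv:2508.12225, 2025.

[2] G. C. Goodwin and K. S. Sin, *Adaptive Filtering Prediction and Control*. Prentice-Hall, 1984.

[3] D. E. Miller, "Classical discrete-time adaptive control revisited: Exponential stabilization," arXiv:1705.01494, 2017.

[4] D. E. Miller and M. T. Shahab, "Classical pole placement adaptive control revisited: Linear-like convolution bounds and exponential stability," *Math. Control Signals Syst.*, vol. 30, art. 19, 2018.

[5] M. T. Shahab and D. E. Miller, "Asymptotic tracking and linear-like behavior using multi-model adaptive control," *IEEE Trans. Autom. Control*, vol. 67, pp. 203–219, 2022.

[6] M. T. Shahab and D. E. Miller, "Revisiting model reference adaptive control: Linear-like closed-loop behavior," *IEEE Trans. Autom. Control*, vol. 70, pp. 1483–1498, 2025.

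[7] G. Kreisselmeier, "Adaptive control of a class of slowly time-varying plants," *Syst. Control Lett.*, vol. 8, pp. 97–103, 1986.

[8] B. E. Ydstie, "Transient performance and robustness of direct adaptive control," *IEEE Trans. Autom. Control*, vol. 37, pp. 1091–1105, 1992.

[9] Z. Zang and R. R. Bitmead, "Transient bounds for adaptive control systems," *IEEE Trans. Autom. Control*, vol. 39, pp. 171–175, 1994.

[10] A. S. Morse, "A bound for the disturbance-to-tracking-error gain of a supervised set-point control system," in *Perspectives in Control*. Springer, 1998.

[11] B. D. O. Anderson, "Adaptive systems, lack of persistency of excitation and bursting phenomena," *Automatica*, vol. 21, 1985.

[12] K. S. Tsakalis, "Bursting scenaria in adaptive algorithms: Performance limitations and some remedies," *Kybernetika*, vol. 33, pp. 17–40, 1997.

[13] B. M. Jenkins, A. M. Annaswamy, E. Lavretsky and T. E. Gibson, "Convergence properties of adaptive systems and the definition of exponential stability," *SIAM J. Control Optim.*, vol. 56, 2018.

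[14] X. Chen and E. Hazan, "Black-box control for linear dynamical systems," in *Proc. Conf. Learning Theory*, 2021.

[15] D. Ho, "Consistent model chasing is minimax optimal: The exact value of scalar adversarial adaptive control under large parametric uncertainty," arXiv:2608.13651, 2026.

[16] P. A. Ioannou and J. Sun, *Robust Adaptive Control*. Prentice-Hall, 1995.

[17] R. H. Middleton and G. C. Goodwin, *Digital Control and Estimation: A Unified Approach*. Prentice-Hall, 1990.

[18] P. Zgliczyński and M. Gidea, "Covering relations for multidimensional dynamical systems," *J. Differential Equations*, vol. 202, pp. 32–58, 2004.

## Appendix

### Proof of Proposition 2

Put $\varepsilon:=2M\beta$, so that $2\varepsilon\le\min\{\eta,\alpha g\}$. Consider one closed-loop step from $\vartheta\in\mathcal N$ and $\psi=\chi Q_\vartheta(1,x_s,x_u)\in Q_\vartheta\mathcal C$. Suppose that the new estimate $\vartheta^+$ lies in $\mathcal N$. By (b) and (c),

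$$Q_{\vartheta^+}^{-1}\psi^+=\chi\,(\zeta+\xi_c,\ \Lambda_sx_s+\xi_s,\ \Lambda_ux_u+\xi_u),\qquad\|\xi\|\le\varepsilon.$$

Both $\vartheta^+$ and $\xi=(\xi_c,\xi_s,\xi_u)$ depend continuously on $(\vartheta,\chi,x_s,x_u)$. The new coordinates are

$$\chi^+=(\zeta+\xi_c)\chi,\qquad x_s^+=\frac{\Lambda_sx_s+\xi_s}{\zeta+\xi_c},\qquad x_u^+=\frac{\Lambda_ux_u+\xi_u}{\zeta+\xi_c}.\tag{13}$$

By (a),

$$\chi^+\ge(1+\eta/2)\chi,\qquad\|x_s^+\|\le\frac{(1-g)\zeta\alpha+\varepsilon}{\zeta-\varepsilon}\le\alpha.\tag{14}$$

Now take any sequence $x_u(0),\dots,x_u(T)$ in the closed ball of radius $\alpha$. Starting from $(\vartheta,\chi,x_s)=(\theta_0,\chi_0,0)$, generate these three variables by the step above, using the prescribed $x_u(t)$ at time $t$. By (c), (14) and $T\beta\le R$, we have $\vartheta(t)\in\mathcal N$ and $\|x_s(t)\|\le\alpha$ throughout.

Define a new sequence by $x_u'(T):=0$ and

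$$x_u'(t):=\Lambda_u^{-1}\big[(\zeta+\xi_c)x_u(t+1)-\xi_u\big],\qquad t<T,$$

with $\zeta$, $\Lambda_u$ and $\xi$ evaluated at step $t$. By (a), $\|x_u'(t)\|\le(1-g)\alpha+2\varepsilon\le\alpha$.

We have defined a continuous map from a finite product of closed balls into itself, so Brouwer's theorem gives a fixed point. At a fixed point the third equation of (13) holds as well. The resulting sequence is therefore a closed-loop trajectory, and (14) gives its growth. ∎

### Proof of Theorem 1

In this proof the constants depend only on $\mathcal U$. The coefficients of $\mathbf A^*$ are bounded by $2^N$, and the inverse of the Sylvester matrix of (4) is bounded over $\mathcal U$. Hence $\mathcal A_\vartheta$ and $\mathcal F_\vartheta$ are bounded and Lipschitz in $\vartheta$, uniformly in $\mathcal S$ and $\mathbf A^*$. In particular,

$$\|\psi(j+1)\|\le C\|\psi(j)\|+|\bar w(j)|.\tag{15}$$

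Write $H:=H(\sigma)\ge1$, and let $\nu\in(0,1]$ be chosen below. Call a time $j$ *good* if $\|\psi(j)\|^2\ge\mu$ and $|\bar w(j)|\le\nu\|\psi(j)\|$.

*Step 1 (An equation with constant coefficients).* Suppose that all times in $[\tau,t)$ are good. For $\tau\le k\le t$, put

$$\omega(k):=\sum_{i=0}^{\min\{N,\,k-\tau\}}a_i^*\psi(k-i),\qquad\text{so that}\qquad\psi(k)=\sum_{j=\tau}^kh(k-j)\omega(j).$$

For $k<\tau+N$, (15) gives $\|\omega(k)\|\le C\|\psi(\tau)\|$.

For $k\ge\tau+N$, let $\mathcal A:=\mathcal A_{\hat\theta(k-N)}$. By (6), Proposition 1 and (15), for $k-N\le j<k$,

$$\|\psi(j+1)-\mathcal A\psi(j)\|\le C\sum_{i=k-N}^j\epsilon(i)\|\psi(j)\|\le C\sum_{i=k-N}^j\epsilon(i)\|\psi(i)\|.$$

By (7) and the Cayley–Hamilton theorem, $\sum_ia_i^*\mathcal A^{N-i}\psi(k-N)=0$. Subtracting this from $\omega(k)$ yields

$$\|\omega(k)\|\le C\sum_{i=k-N}^{k-1}\epsilon(i)\|\psi(i)\|.$$

*Step 2 (Good intervals).* Put $E(k):=\sigma^{-2(k-\tau)}\|\psi(k)\|^2$. The Cauchy–Schwarz inequality, Step 1 and $\sigma\ge1/2$ give

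$$E(k)\le H\sum_{j=\tau}^k\sigma^{-2(j-\tau)}\|\omega(j)\|^2\le C_1H\Big[E(\tau)+\sum_{j=\tau}^{k-1}\epsilon(j)^2E(j)\Big],$$

where $C_1\ge1$ does not depend on $\nu$. By the discrete Gronwall inequality and Proposition 1,

$$E(t)\le C_1H\,E(\tau)\exp\big(C_1H[4\bar s^2+8\nu^2(t-\tau)]\big).$$

Choose $\nu^2:=(\lambda-\sigma)/(4C_1H)$. Since $e^{\lambda-\sigma}\le\lambda/\sigma$, we obtain

$$\|\psi(t)\|\le e^{CH}\lambda^{t-\tau}\|\psi(\tau)\|.\tag{16}$$

*Step 3 (All times).* Given $t$, take the least $\tau\in[0,t]$ such that all times in $[\tau,t)$ are good. If $\tau>0$, then $\tau-1$ is not good, and (15) gives $\|\psi(\tau)\|\le C(\sqrt\mu+|\bar w(\tau-1)|/\nu)$. Whether or not $\tau=0$, (16) implies

$$\|\psi(t)\|\le\frac{e^{CH}}{\sqrt{\lambda-\sigma}}\Big(\lambda^t\|\psi(0)\|+\sqrt\mu+\sum_{j=0}^{t-1}\lambda^{t-1-j}|\bar w(j)|\Big).$$

We have $\|\psi(0)\|\le C(\|\phi_0\|+|r|)$, $|w(-1)|\le C\|\phi_0\|$ and $|\bar w(j)|\le|w(j)|+|w(j-1)|$. Together with (8) and $\lambda\ge1/2$, these give (10) with the stated constant. ∎

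### Proof of Theorem 2

In each case we verify the hypotheses of Proposition 2 for small $\delta$, with $R$ and $M$ independent of $\delta$.

**Case (i).**

*Step 1 (Choosing the plant and the initial estimate).* Equation (4) remains uniquely solvable at $\delta=0$, where $\mathbf A^*=\Delta^m$. For an admissible plant $(\hat{\mathbf A},\hat{\mathbf B})$, evaluating it at $q=1$ shows that $\mathbf P=\Delta\mathbf P_0$ for a polynomial $\mathbf P_0$. Thus

$$\hat{\mathbf A}\mathbf L+\hat{\mathbf B}\mathbf P_0=\Delta^{m-1}.$$

The number $\mathbf L(1)$ is a rational function of the plant coefficients, and it is not identically zero. Indeed, for the admissible plant $\hat{\mathbf A}=1-aq^n$, $\hat{\mathbf B}=q^n$ we have $\mathbf L\equiv\Delta^{m-1}+aq^n\pmod{q^{n+1}}$, so $\mathbf L(1)$ varies with $a$.

Fix an interior point $(\hat{\mathbf A},\hat{\mathbf B})$ of $\mathcal S$ with $\mathbf L(1)\ne0$, and let $\theta_0$ be its image in $\bar{\mathcal S}$. Let the true plant be $(\hat{\mathbf A}+\varepsilon q^k,\hat{\mathbf B})$, where $1\le k\le n$, $|\varepsilon|$ is small and $\varepsilon\mathbf L(1)<0$. At $(\vartheta,\delta)=(\theta_0,0)$,

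$$\bar{\mathbf A}\mathbf L+\mathbf B\mathbf P=\Delta\mathbf R,\qquad\mathbf R:=\Delta^{m-1}+\varepsilon q^k\mathbf L.$$

Since $m\ge2$, we have $\mathbf R(1)<0$. We now choose $k$ and $\varepsilon$ so that $\mathbf R$ has no root on the unit circle.

If $n=1$, then $\deg\mathbf R\le2$ and $\mathbf R(0)=1>0>\mathbf R(1)$, so all roots are real. Also $\mathbf R(-1)\ne0$ for small $\varepsilon$.

If $n\ge2$, a root on the circle satisfies $\varphi_k(q)=-\varepsilon$, where $\varphi_k:=\Delta^{m-1}/(q^k\mathbf L)$. Since $\varphi_2=\varphi_1/q$, we can pick $k\in\{1,2\}$ for which $\varphi_k$ is not real on the whole circle. The rational function $\varphi_k(q)-\varphi_k(1/q)$ is then nonzero, so $\varphi_k$ is real at only finitely many points of the circle. This excludes only finitely many values of $\varepsilon$.

*Step 2 (The slow mode).* By (7), at $(\theta_0,0)$ the matrix $\mathcal F_\vartheta$ has a simple eigenvalue at $1$ and no other eigenvalue on the unit circle. Choose an eigenvector for $1$, and bases of the stable and unstable subspaces in which $\|\Lambda_s\|<1$ and $\|\Lambda_u^{-1}\|<1$.

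The three spectral projections are analytic in $(\vartheta,\delta)$ near $(\theta_0,0)$. Applying them to these bases gives an analytic invertible $Q_\vartheta$ that block-diagonalizes $\mathcal F_\vartheta$. On a small fixed neighborhood, (b) and the last two inequalities of (a) hold with constant $M$ and $g$.

Write $\det(zI-\mathcal F_\vartheta)=(z-\zeta)D(z)$. On this neighborhood $D(1)$ is close to $\mathbf R(1)<0$. By (4) and (7),

$$(1-\zeta)D(1)=\mathbf B(1)\mathbf P_\vartheta(1)=\delta^m\,\mathbf B(1)/\mathbf B_\vartheta(1).$$

The ratio $\mathbf B(1)/\mathbf B_\vartheta(1)$ is close to $1$. Hence $c\delta^m\le\zeta-1\le C\delta^m$, and we take $\eta:=c\delta^m$.

*Step 3 (The speed of the estimator).* The shift rows of $\mathcal F_\vartheta$ force the eigenvector for $\zeta$ to have the form

$$(y_0,y_0\zeta^{-1},\dots,y_0\zeta^{-n},\ u_0,\dots,u_0\zeta^{-(n-1)}).$$

The first row gives $\bar{\mathbf A}(\zeta^{-1})y_0=\mathbf B(\zeta^{-1})u_0$. Since $\bar{\mathbf A}(1)=0\ne\mathbf B(1)$, we may normalize $y_0=1$, and then $u_0=O(\delta^m)$. So the first column of $Q_\vartheta$ is $\mathbf v+O(\delta^m)$.

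Take $\alpha:=\delta^m$. Every $\psi\in Q_\vartheta\mathcal C$ then equals $\chi(\mathbf v+O(\delta^m))$. By (9) and $\Pi\mathbf v=0$, condition (c) holds with $\beta:=C\delta^{2m}$. Condition (d) follows for small $\delta$.

**Case (ii).**

*Step 1 (Eigenvalues).* Take $b=1$ and $\hat b(0)=2$, and put $\kappa:=1/\hat b$. Here $\bar{\mathbf A}=(1-2q)\Delta^m$. The solution of (4) is

$$\mathbf L=1+(2+m\delta)q,\qquad q\mathbf P=\kappa(\mathbf A^*-\bar{\mathbf A}\mathbf L),$$

because $\mathbf A^*-\bar{\mathbf A}\mathbf L$ is divisible by $q^2$ and has degree $m+2$. By (7), the nonzero eigenvalues $z=1/q$ of $\mathcal F_\vartheta$ solve

$$\kappa(1-\rho q)^m+(1-\kappa)(1-q)^m(1-2q)\mathbf L(q)=0.\tag{17}$$

At $(\kappa,\delta)=(1/2,0)$ the left side is $(1-q)^m(1-2q^2)$. This gives two simple *fast* eigenvalues near $\pm\sqrt2$.

To find the other $m$ roots, substitute $q=1-\delta s$ in (17) and divide by $\delta^m$:

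$$\kappa(s+q)^m+(1-\kappa)s^m(1-2q)\mathbf L(q)=0.$$

At $(1/2,0)$ this reads $(s+1)^m=3s^m$, which has the simple roots

$$s_k=\big(3^{1/m}e^{2\pi ik/m}-1\big)^{-1},\qquad0\le k<m.$$

We have $s_0>0$ and $|s_k|<s_0$ for $k\ne0$. These roots extend analytically in $(\kappa,\delta)$. They give the *slow* eigenvalues $z_k=(1-\delta s_k)^{-1}$, with $|z_k|=1+\delta\operatorname{Re}s_k+O(\delta^2)$.

The remaining $m-1$ eigenvalues are zero. They belong to the span of the last $m-1$ unit vectors, on which $\mathcal F_\vartheta$ acts as a shift of norm at most $1$.

*Step 2 (Well-conditioned coordinates).* Write $\psi=\Sigma_\delta X$, where

$$X:=\big(\bar y,\ \delta^{-1}\Delta\bar y,\dots,\delta^{-m}\Delta^m\bar y,\ \delta^{-m}\bar u,\dots,\delta^{-m}q^{m-1}\bar u\big).$$

Then $\|\Sigma_\delta\|\le C$. By the plant equation, the eigenvector for an eigenvalue $z\ne0$ is

$$X=\big(1,s,\dots,s^m,\ (z-2)s^m,\dots,(z-2)s^mz^{-(m-1)}\big),\qquad s=(1-z^{-1})/\delta.$$

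Form $\tilde Q_\vartheta$ from the slow eigenvectors, the fast eigenvectors divided by $s^m$, and the last $m-1$ unit vectors. This matrix extends analytically to $(\kappa,\delta)=(1/2,0)$, where it is block triangular. Its diagonal blocks there are the Vandermonde matrix of the $s_k$, the matrix with columns $(1,\pm\sqrt2-2)$, and the identity. It is therefore invertible.

Replace each conjugate pair of columns by its real and imaginary parts. The corresponding block of $\Lambda_\vartheta$ is then $|z_k|$ times a rotation. Order the columns so that $\zeta=z_0$, the block $\Lambda_u$ contains the two fast eigenvalues, and $\Lambda_s$ contains the rest. Set $Q_\vartheta:=\Sigma_\delta\tilde Q_\vartheta$.

By Step 1, condition (a) holds with $g=\eta=c\delta$ on a small fixed neighborhood. Condition (b) holds with constant $M$, because $Q_{\vartheta'}^{-1}\mathcal F_\vartheta Q_\vartheta=\tilde Q_{\vartheta'}^{-1}\tilde Q_\vartheta\Lambda_\vartheta$.

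*Step 3 (The speed of the estimator).* For a small constant $\alpha$, every $\psi\in Q_\vartheta\mathcal C$ satisfies $\bar y\ge\chi/2$ and $\|\Pi\psi\|=|\bar u|\le C\delta^m\chi$. By (9), condition (c) holds with $\beta:=C\delta^{2m}$. Condition (d) follows for small $\delta$.

**Conclusion in both cases.** The ratio $\eta/\beta$ is a constant multiple of $\delta^{-d}$. Moreover $\|Q_\vartheta\|\le C$, and $\bar y\ge\chi/2$ on $Q_\vartheta\mathcal C$. Apply Proposition 2 with $\chi_0=1+\sqrt\mu$, and choose $\phi_0$ as described after (8). Then

$$\|\phi_0\|+\sqrt\mu\le C\chi_0,\qquad y(T)\ge\tfrac12\chi_0\exp(c\delta^{-d}).$$

Reducing $c$ and $\delta_0$ gives the bound on $\sup|y|$. The statements about $\gamma^*$ follow from (10) and (12). ∎

### Proof of Theorem 3

Dividing all signals by $r$, and $\mu$ by $r^2$, leaves the estimates (3) unchanged. We may therefore take $r=1$.

*Step 1 (Reduction to three variables).* Put $a:=1+\delta$ and $\mathbf A_0:=(1-\rho q)^{n-1}$. Direct expansion gives

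$$\Delta(1-aq)(1+3\delta q)+q^2(3\delta a\Delta+\delta^2)=(1-\rho q)^2.$$

With $\kappa:=1/\hat b$, the solution of (4) is therefore $\mathbf L=1+3\delta q$ and $\mathbf P=\kappa q(3\delta a\Delta+\delta^2)\mathbf A_0$. Define

$$Y:=\delta^{1-n}\mathbf A_0y,\qquad v:=\delta^{-1}\Delta Y,\qquad f:=\delta^{-(n+1)}\bar u,$$

all of which we take to be zero for $t\le0$. The closed loop becomes

$$\begin{aligned}v(t+1)&=av(t)+\delta f(t),\\ Y(t+1)&=Y(t)+\delta v(t+1),\\ f(t+1)&=-3\delta f(t)-\kappa(t)\,[3av(t)+Y(t)-1].\end{aligned}$$

Also $e(t+1)=(1-\hat b(t))\bar u(t)$. In particular $e(1)=0$, so $\hat b(1)=20$.

Let $T$ be the first time at which $\hat b(T)<16$, with $T=\infty$ if there is none. For $t<T$ we have $\kappa(t)\in[1/20,1/16]$. Steps 2 and 3 use nothing else about the estimator.

*Step 2 (Growth up to time $T$).* Write $f=f_1+f_2$, where $f_2(0)=0$ and $f_2(t+1)=-3\delta f_2(t)+\kappa(t)$. Since $\delta\le1/10$, induction gives $1/32\le f_2(t)\le1/16$ for $1\le t\le T$.

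We claim that for $0\le t\le T$,

$$0\le Y\le2.1\,v,\qquad|f_1|\le v/2,\qquad v\le1+2Y.\tag{18}$$

This holds at $t=0$. Assume it at some $t<T$, and mark values at $t+1$ with a plus. Then

$$(1+\delta/2)v+\delta f_2\le v^+\le(1+3\delta/2)v+\delta f_2.\tag{19}$$

It follows that

$$0\le Y^+\le\Big(\frac{2.1}{1+\delta/2}+\delta\Big)v^+\le2.1\,v^+,\qquad|f_1^+|\le\Big(0.15+\frac{3.3+2.1}{16}\Big)v\le\frac{v^+}2.$$

The last inequality of (18) is immediate at $t+1$ if $v^+\le1$. Otherwise (19) gives $v^+-v\le2\delta v^+=2(Y^+-Y)$. This proves the claim.

Put $V:=v+1/16$. Then $V(t)=1/16$ for $t\le1$, and $|f|\le V$ up to time $T$. By (19),

$$(1+\delta/2)V(t)\le V(t+1)\le(1+3\delta/2)V(t),\qquad1\le t<T.\tag{20}$$

*Step 3 (The output).* We have $y=\delta^{n-1}\mathbf A_0^{-1}Y$. The impulse response of this filter is a probability distribution with mean $(n-1)\rho/\delta$. By Markov's inequality, at least half of its mass lies in $[0,J]$, where $J:=\lfloor2n/\delta\rfloor$.

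Since $Y$ is nonnegative and nondecreasing up to time $T$, we get $y(t)\ge Y(t-J)/2$ for $t\le T$. By (18) and (20),

$$V(t)\le e^{3n}V(t-J)\le4e^{3n}(1+y(t)).$$

With $c_1:=e^{-3n}/8$, this says

$$2c_1V(t)\le1+y(t)=2+\bar y(t),\qquad0\le t\le T.\tag{21}$$

If $T=\infty$, then (20) and (21) make $y$ unbounded, and all the assertions hold. Assume from now on that $T<\infty$.

*Step 4 (Part (i)).* Put $\ell(t):=\bar u(t)^2/(\mu+\|\psi(t)\|^2)$. The estimator (3) reduces to

$$\hat b(t+1)-1=(1-\ell(t))(\hat b(t)-1).$$

Since $\hat b-1\le19$ and $\hat b$ falls by more than $4$ by time $T$,

$$\sum_{t=1}^{T-1}\ell(t)\ge\frac4{19}.\tag{22}$$

We first show that the start of the response contributes little to this sum. We have

$$\delta^{n-1}|Y-1|=|\mathbf A_0\bar y|\le2^{n-1}\|\psi\|,\qquad\delta^nv=|\Delta\mathbf A_0\bar y|\le2^n\|\psi\|.$$

By (18), $1\le|Y-1|+2.1\,v$, so $V\le2v+|Y-1|$. Hence $\delta^nV\le2^{n+2}\|\psi\|$. Since $|\bar u|\le\delta^{n+1}V$, it follows that $\ell(t)\le4^{n+2}\delta^2$ for $t\le T$.

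Let $t_1$ be the least integer with $c_1(1+\delta/2)^{t_1-1}\ge32$, so that $t_1\le C/\delta$. For small $\delta$, the times before $t_1$ contribute at most $1/100$ to (22). Thus $T>t_1$ and

$$\sum_{t=t_1}^{T-1}\ell(t)\ge\frac15.$$

For $t_1\le t\le T$ we have $c_1V\ge2$, so (21) gives $\bar y\ge c_1V$. Put $W:=\mu+c_1^2V^2$ and $x:=c_1^2V^2/W\le1$. For $t_1\le t<T$, using (20),

$$\ell(t)\le\frac{\delta^{2n+2}x(t)}{c_1^2},\qquad\frac{W(t+1)}{W(t)}\ge1+\delta x(t)\ge e^{\delta x(t)/2}.$$

Multiplying over $t$ and using $W(t_1)\ge1+\mu$ gives

$$\bar y(T)^2\ge W(T)-\mu\ge(1+\mu)\Big[\exp\big(c_1^2\delta^{-(2n+1)}/10\big)-1\Big].$$

Since $y(T)\ge\bar y(T)>0$ and $2n+1=2m-1$, part (i) follows.

*Step 5 (Part (ii)).* By (21), $V\le C\sqrt{1+\bar y^2}$. For $t<T$, the assumption on the estimator then gives

$$|\hat b(t+1)-\hat b(t)|\le\frac{19G\,\delta^{n+1}V(t)}{\sqrt{1+\bar y(t)^2}}\le CG\delta^{n+1}.$$

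Hence $T-1\ge c/(G\delta^{n+1})$. By (20) and (21), $1+y(T)\ge(c_1/8)(1+\delta/2)^{T-1}$, which proves part (ii).

*Step 6 (Part (iii)).* For $n=1$ we have $Y=y$. By (18),

$$|f|\le\frac v2+\frac1{16}\le\frac{25}{16}+\bar y.$$

The Cauchy–Schwarz inequality gives $f^2\le3.45\,(1+\bar y^2)$. With $\mu=1$, this means $\ell(t)\le3.45\,\delta^4$, so (22) gives $T-1\ge0.061\,\delta^{-4}$. Finally, (18) and (20) yield

$$1+y(T)\ge\frac{V(T)}2\ge\frac1{32}(1+\delta/2)^{T-1}.$$

This proves part (iii). ∎
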